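# An Arrhenius Law for the Size of PINNs: Optimizer-Independent Failure and the Value of Feynman–Kac Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a physics-informed neural network (PINN) fails on a PDE whose solution it can represent, the optimizer is usually blamed. We show that for mean exit times of metastable diffusions, even exact minimization fails. Take a generic gradient drift of class $C^r$ in dimension $d$, with energy barrier $H$ and inverse temperature $\beta$. Tanh networks of size polynomial in $\beta$ approximate the solution in $C^2$. Yet the global minimizers of the population PINN loss over networks of size $e^{\kappa\beta}$ have relative error tending to $1$ if $\kappa<dH/r$, and to $0$ if $\kappa>dH/r$. Below this threshold, every accurate network has an exponentially larger loss than the zero function. We then determine what supervision buys. For gradient and non-gradient drifts alike, $n$ optimally placed Feynman–Kac labels make the critical size $(1+|\lambda_{n+1}|^{-1})^{d/r}$, up to powers of $\beta$, where $\lambda_j$ are the eigenvalues of the operator. Finally, we prove an optimizer-independent failure result for an explicit benchmark, the double well on a hexagon.

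## 1 Introduction

A PINN solves a PDE by minimizing the squared residual over a class of networks (Raissi et al., 2019). It often fails although the network is expressive enough, and the common conclusion is that the loss is hard to optimize (Krishnapriyan et al., 2021; De Ryck et al., 2024; Rathore et al., 2024).

Tepakbong et al. (2026) give a striking instance. On a mean exit time problem, Adam with L-BFGS, a Newton-type method and natural gradient descent return relative errors $1.002$, $0.986$ and $1.016$. Adding sparse Monte Carlo Feynman–Kac (FK) labels lowers the error to $0.174$. They interpret the labels as a preconditioner. This leaves a basic question. Would a good enough optimizer make the labels unnecessary? We prove that at low temperature it would not.

### 1.1 A Description-Length Perspective on PINN Failure

Let $\mathcal L=\beta^{-1}\Delta+b\cdot\nabla$. The mean exit time solves $\mathcal Lu=-1$ and is exponentially large under metastability. An accurate network can therefore compete with the zero function only if the two terms of $\mathcal Lu$ cancel to exponential relative precision.

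Such a cancellation encodes the drift, because the component of $b$ along $\nabla u$ can then be read off from the derivatives of $u$. A generic $C^r$ drift has no short description of that precision. So a small network with a moderate loss must itself be of moderate magnitude, and it misses the solution entirely.

### 1.2 Feynman–Kac Supervision as a Substitute for Network Size

The solution is large along the slow eigenfunctions of $\mathcal L$. A label measures the amplitude of such a mode directly, so the network no longer has to resolve the residual at the scale of the corresponding eigenvalue. We show that $n$ well-placed labels remove the $n$ smallest eigenvalues from the size requirement, and that no $n$ linear measurements do better, up to powers of $\beta$.

### 1.3 Contributions

1. **A lower bound for every optimizer.** On any hypothesis class of capacity $D$, the residual controls the function with constant $\beta^CD^{r/d}$, however small the spectrum of $\mathcal L$ is (Theorem 3.2).
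2. **The effect of labels for arbitrary drifts.** The best stability constant attainable with $n$ labels is governed by $|\lambda_{n+1}|$, without reversibility or a spectral gap (Proposition 4.1).
3. **The critical network size.** We prove matching upper and lower bounds, with and without labels (Theorem 5.1). They give an Arrhenius law with an exact exponent (Corollary 5.2). The failure extends to collocation and weak-form losses (Corollary 5.3).
4. **An explicit example.** On the benchmark of Tepakbong et al. (2026), networks of fixed depth fail at low temperature unless their size or their normalized weights are exponential (Theorem 6.1).

All proofs are in the appendices.

## 2 Background and Problem Setup

### 2.1 PDE Setting and Function Spaces

Let $\Omega\subset(0,1)^d$ be a domain with smooth boundary, and fix a non-integer $r>1$, which may be arbitrarily large. For a drift $b$ in the Hölder class $C^r$, consider

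$$-\mathcal Lu^\star=f\ \text{ in }\Omega,\qquad u^\star=0\ \text{ on }\partial\Omega .$$

We call the source $f$ *admissible* if $\|f\|_{C^r}\le1$. If $dX_t=b(X_t)dt+\sqrt{2/\beta}\,dW_t$ and $\tau$ is the exit time from $\Omega$, then $u^\star(x)=\mathbb E_x\int_0^\tau f(X_t)dt$. The choice $f\equiv1$ gives the mean exit time.

We write $\|\cdot\|$ and $\|\cdot\|_\partial$ for the norms of $L^2(\Omega)$ and $L^2(\partial\Omega)$. Let $A=-\mathcal L$ with Dirichlet conditions. List its eigenvalues with algebraic multiplicity so that $0<|\lambda_1|\le|\lambda_2|\le\cdots$, and set

$$T_n=1+|\lambda_{n+1}|^{-1},\qquad n_\star=\#\{j:|\lambda_j|\le1\}.$$

### 2.2 Networks and Losses

In a tanh network, each hidden unit applies $\tanh$ to an affine function of the inputs and earlier units, and the output is affine. Its *size* is the number of nonzero weights and biases. Let $\mathcal N(P)$ consist of all such networks of size at most $P$, depth at most $\beta$, and parameters bounded by $e^{\beta^2}$. Remark 5.4 treats unrestricted depth and weights.

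Given linear functionals $\ell_1,\dots,\ell_n$ and values $y_i$, the population loss is

$$\mathcal R(u)=\|\mathcal Lu+f\|^2+\alpha_\partial\|u\|_\partial^2+\frac{\alpha_{\rm FK}}n\sum_{i=1}^n(\ell_i(u)-y_i)^2,\qquad \alpha_\partial\ge1,\quad\alpha_{\rm FK}\ge0 .$$

For $n=0$ the sum is absent and this is the standard PINN loss. An *FK label* is a point value if $d\le3$, and an average over a ball if $d\ge4$. The latter is estimated by starting each FK path at a uniform point of the ball.

### 2.3 Generic Drifts

Fix any $b_0\in C^r(\mathbb R^d;\mathbb R^d)$ and any $\varepsilon>0$. Choose $\chi\in C_c^\infty((-1,2)^d)$ equal to $1$ on $[0,1]^d$, and put $\psi(y)=y\chi(y)$. With independent $\gamma_{j,k}$ uniform on $[-1,1]^d$, define

$$b=b_0-\varepsilon\nabla\xi,\qquad \xi(x)=\sum_{j\ge0}2^{-j(r+1)}\sum_{k\in\mathbb Z^d}\gamma_{j,k}\cdot\psi(2^jx-k).\tag{2.1}$$

Since $r\notin\mathbb N$, the norm $\|\xi\|_{C^{r+1}}$ has a deterministic bound. Thus $b$ is an arbitrarily small $C^r$ perturbation of an arbitrary drift, and it is a gradient whenever $b_0$ is. This is genericity in the sense of prevalence (Hunt et al., 1992).

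Constants $C,c>0$ depend only on $\Omega,r,b_0,\varepsilon,\chi$ and may change from line to line. Throughout, $\beta$ exceeds such a constant.

### 2.4 Related Work

**Conditioning and convergence.** De Ryck et al. (2024), Rathore et al. (2024) and Tepakbong et al. (2026) study the speed of training. Global convergence is known in wide-network limits (Sirignano et al., 2026; Riedl et al., 2026). Error bounds for minimizers multiply an approximation error by a stability constant (De Ryck and Mishra, 2024). A large constant in an upper bound does not imply failure. We show that here the product is sharp.

**Failures of residual minimization.** Known obstructions include discontinuous coefficients (Luo and Zhou, 2023), non-smooth solutions of nonlinear equations (Esteve-Yagüe et al., 2026), and overfitting of collocation points (Doumèche et al., 2025). Beguinet et al. (2022) compare formulations for singularly perturbed problems. Our main theorem concerns a linear equation with a classical solution and unlimited collocation. Its closest classical analogue is finite element locking (Babuška and Suri, 1992). We know of no earlier exponential gap between the network size needed to approximate such a solution and the size needed by the PINN minimizer.

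**Tools.** Approximation lower bounds by counting go back to Kolmogorov and Tikhomirov (1959); see also Maiorov and Ratsaby (1999). We apply this idea to the coefficient of the equation. Lemma B.1 is a trace-class version of resolvent bounds for power-bounded matrices (Davies and Simon, 2006; Zarouf, 2009; Szehr, 2013). Choosing sample points by maximizing a determinant is classical (Novak, 1988).

## 3 Stability of the Residual on Small Hypothesis Classes

Write $Ju=(\Delta u,\nabla u)$, and let $[\cdot]_M$ clip each coordinate to $[-M,M]$.

**Definition 3.1.** A class $\mathcal F\subset C^2(\overline\Omega)$ has *capacity* at most $D\ge1$ if the following holds for all $N,M\ge2$. For any set of at most $N$ points $x_k\in\Omega$, the arrays $([Ju(x_k)]_M)_k$, $u\in\mathcal F$, can be covered by $(NM)^D$ sup-norm balls of radius $1/M$.

For $P\le e^{\beta^2}$, the class $\mathcal N(P)$ has capacity at most $\beta^4P$ (Lemma A.3).

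**Theorem 3.2 (Restricted stability).** *Let $\mathcal F$ have capacity at most $D\le e^{\beta^2}$ and not depend on $\xi$. With probability at least $1-\beta^{-4}$, every $u\in\mathcal F$ with $\|u\|\le e^{\beta^2}$ satisfies*

$$\|u\|\le C\|u\|_\partial+\beta^CD^{r/d}\big(1+\|\mathcal Lu\|\big).$$

The function $u$ may be chosen with full knowledge of the drift. Over all smooth functions, the constant in such an inequality is exponentially large under metastability. The theorem says that a small class contains none of the functions responsible for this. The mean exit time is one of them.

## 4 Effect of Supervision on Stability

Convection–diffusion operators can be exponentially non-normal (Reddy and Trefethen, 1994), so eigenvalues need not control their resolvents. At the origin, which is the relevant point here, they do.

**Proposition 4.1.** *For every realization of the drift, $n_\star\le C\beta^d$ and $T_n\le T_0\le e^{C\beta}$. Moreover:*

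*(i) For $0\le n\le n_\star$ there are $n$ FK labels, depending only on $\mathcal L$ and $\Omega$, such that all $w\in C^2(\overline\Omega)$ satisfy*

$$\|w\|\le\beta^CT_n\big(\|\mathcal Lw\|+\|w\|_\partial\big)+4n\max_i|\ell_i(w)|.$$

*(ii) For $0\le n<n_\star$ and any $n$ linear functionals, there is an admissible $f$ such that $\ell_i(u^\star)=0$ for all $i$ and $\|u^\star\|\ge\beta^{-C}T_n$. For $n=0$ one may take $f\equiv1$.*

## 5 Error Analysis of Exact Minimizers

### 5.1 The Critical Size

**Theorem 5.1.** *Let $e^{-\beta}\le\delta\le1$. Parts (a) and (c) hold for every realization of the drift. Part (b) holds, for all $n$ and $P$ at once, with probability at least $1-\beta^{-2}$.*

*(a) **Approximation.** If $f$ is admissible and $P\ge\beta^C\delta^{-d/r}$, some $u\in\mathcal N(P)$ satisfies $\|u-u^\star\|_{C^2}\le\delta(1+\|u^\star\|)$.*

*(b) **Failure.** Let $n<n_\star$ and fix any $n$ linear functionals. There is an admissible source, equal to $1$ if $n=0$, with the following property. With exact labels and any loss weights, $\mathcal R(0)\le1$, and every $u\in\mathcal N(P)$ satisfies*

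$$\min\Big\{1,\frac{\|u\|}{\|u^\star\|}\Big\}\le\beta^C\,\frac{P^{r/d}}{T_n}\Big(1+\sqrt{\mathcal R(u)}\Big).\tag{5.1}$$

*(c) **Success.** Let $n\le n_\star$. There are $n$ FK labels and loss weights, independent of $f$, with the following property. If $f$ is admissible, $|y_i-\ell_i(u^\star)|\le\sigma$, and $P\ge\beta^C(T_n/\delta)^{d/r}$, then every minimizer $\hat u$ of $\mathcal R$ over $\mathcal N(P)$ satisfies*

$$\|\hat u-u^\star\|\le\delta(1+\|u^\star\|)+Cn^{3/2}\sigma .$$

Thus the size needed to handle all admissible sources with $n$ labels is $T_n^{d/r}$, up to powers of $\beta$. It is polynomial as soon as $|\lambda_{n+1}|\ge\beta^{-O(1)}$, and in particular for $n=n_\star$.

Inequality (5.1) does not mention training. It applies to every iterate of every algorithm whose loss is moderate.

### 5.2 Consequences for Mean Exit Times

For $b=-\nabla V$, the energy barrier is

$$H=\sup_{x\in\Omega}\Big(\inf_{p}\max_tV(p(t))-V(x)\Big),$$

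where $p$ ranges over continuous paths in $\overline\Omega$ from $x$ to $\partial\Omega$.

**Corollary 5.2 (Arrhenius law).** *Let $b_0$ be a gradient, $f\equiv1$, $n=0$ and $\alpha_\partial=1$. Let $\hat u$ be any global minimizer of $\mathcal R$ over $\mathcal N(e^{\kappa\beta})$, where $\kappa>0$. Almost surely on $\{H>0\}$, as $\beta\to\infty$ through the integers,*

$$\frac{\|\hat u-u^\star\|}{\|u^\star\|}\longrightarrow\begin{cases}1,&\kappa<dH/r,\\0,&\kappa>dH/r.\end{cases}$$

*In the first case, every network in the class with relative error at most $1/2$ has loss at least $e^{2(H-\kappa r/d)\beta-o(\beta)}$.*

The next result covers losses that test the residual only locally.

**Corollary 5.3 (Collocation and weak forms).** *Work on the event of Theorem 5.1(b), with $f\equiv1$ and $n_\star\ge1$. Let $u\in\mathcal N(P)$ satisfy $\|u\|_{C^3}\le B\|u^\star\|$. Suppose that:*

- *every ball of radius $s$ centered in $\Omega$ carries a probability measure $\nu$ on $\overline\Omega$ with $|\int(\mathcal Lu+1)\,d\nu|\le\Lambda$;*
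- *every ball of radius $s$ centered on $\partial\Omega$ contains a boundary point where $|u|\le\Lambda$.*

*Then*

$$\min\Big\{1,\frac{\|u\|}{\|u^\star\|}\Big\}\le\beta^CP^{r/d}\Big(\frac{1+\Lambda}{T_0}+Bs\Big).$$

Point masses give collocation losses, with points that may be chosen adaptively. Smooth bumps give weak formulations and negative Sobolev norms. If $P,B,\Lambda$ are polynomial in $\beta$ and $T_0$ is exponential, polynomially many tests already force failure.

**Remark 5.4.** Tanh networks of size $P$ with unrestricted depth and weights have capacity at most $CP^4$ (Lemma A.3). For them, the same proof gives (5.1) with $P^{4r/d}$ in place of $P^{r/d}$, so exponential size remains necessary.

## 6 An Illustrative Example

The drift need not be random if the domain has a corner. Consider the exit problem of Tepakbong et al. (2026, Appendix E). The domain is the regular hexagon of circumradius $2$ centered at the origin, which we place with vertices at $(\pm2,0)$, and

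$$b=-\nabla V,\qquad V(x)=\tfrac14(x_1^2-1)^2+\tfrac12x_2^2,\qquad f\equiv1 .$$

**Theorem 6.1.** *There is $a>0$ such that, for all large $\beta$, every $u\in C^3(\overline\Omega)$ with*

$$\|u\|_{C^3}\le e^{a\beta}\|u^\star\|,\qquad\|\mathcal Lu+1\|^2+\|u\|_\partial^2\le e^{a\beta}$$

*satisfies $\|u\|_\infty\le e^{-a\beta}\|u^\star\|$.*

Grant the network the correct output scale, so that $u=\|u^\star\|v$. If $v$ has depth $L$, size $P$ and parameters bounded by $B\ge1$, then $\|v\|_{C^3}\le(2PB)^{CL}$. So unless $L\log(2PB)\ge c\beta$, every such network with a moderate loss has relative error $1+o(1)$.

The published experiment uses $\beta=5$ and a finite collocation sample. Theorem 6.1 is asymptotic, and we do not claim that it accounts for those particular runs.

## 7 Conclusion

For generic metastable drifts, the network size that a PINN needs obeys an Arrhenius law, although the size needed to represent the solution is polynomial. No optimizer closes this gap. Labels close it one eigenvalue at a time.

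The results have three limitations. The sharp law concerns finite smoothness and fixed dimension. For $n\ge1$, the lower bound is a worst case over the source. We also do not count the cost of generating the labels, whose FK paths can be exponentially long.

## Appendix A. Restricted Stability

We first show that the gradient may be ignored on a small set. We then show that, for a random drift, the residual controls the gradient outside such a set.

### A.1 Small exceptional sets

Let $\rho(x)=\operatorname{dist}(x,\partial\Omega)$.

**Lemma A.1.** *Every $u\in C^2(\overline\Omega)$ satisfies*

$$\|\rho\nabla u\|\le C(\beta\|u\|+\|\mathcal Lu\|).\tag{A.1}$$

*If $E\subset\Omega$ has measure at most $2\beta^{-4d-5}$, then*

$$\|u\|\le C\big(\|u\|_\partial+\beta\|\mathcal Lu\|+\beta\|\nabla u\|_{L^2(\Omega\setminus E)}\big).$$

*Proof.* Multiply $\Delta u=\beta(\mathcal Lu-b\cdot\nabla u)$ by $\rho^2u$ and integrate by parts. This gives $\|\rho\nabla u\|^2\le C\beta\|u\|(\|\mathcal Lu\|+\|\rho\nabla u\|)$, and hence (A.1).

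Let $-\Delta z=u$ with $z=0$ on $\partial\Omega$, so that $\|z\|_{W^{2,2}}\le C\|u\|$. For $q=2+2/d$, the Hardy and Sobolev inequalities give $\|z/\rho\|_{L^q}\le C\|\nabla z\|_{L^q}\le C\|u\|$. By Hölder's inequality,

$$\|z/\rho\|_{L^2(E)}\le C|E|^{1/(2d+2)}\|u\|.$$

Green's identity reads $\|u\|^2=-\int_\Omega z\Delta u-\int_{\partial\Omega}u\,\partial_\nu z$. Substitute for $\Delta u$, split the drift term between $E$ and its complement, and use the trace inequality. We obtain

$$\|u\|\le C\Big(\|u\|_\partial+\beta\|\mathcal Lu\|+\beta\|\nabla u\|_{L^2(\Omega\setminus E)}+\beta|E|^{1/(2d+2)}\|\rho\nabla u\|\Big).$$

Now insert (A.1). Since $\beta^2|E|^{1/(2d+2)}\le2\beta^{-1/(2d+2)}$, the multiple of $\|u\|$ on the right can be absorbed. ∎

### A.2 A small class cannot fit the drift

Put $M=e^{2\beta^2}$ and $\eta=\beta^{-4d-10}$. Let $j$ be the least integer such that $N=2^{jd}\ge D\beta^3\eta^{-2}$. Set $h=2^{-j}$ and $\theta=\eta h^r$. Then $\theta^{-1}\le\beta^CD^{r/d}$ and $\log(NM)\le\beta^3$. Define

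$$E(u)=\{x\in\Omega:\ |Ju(x)|_\infty<M,\ \ \theta|\nabla u(x)|>1+|\mathcal Lu(x)|\}.$$

**Lemma A.2.** *Under the assumptions of Theorem 3.2, $\mathbb E\sup_{u\in\mathcal F}|E(u)|\le C\eta$.*

*Proof.* The defining inequalities are strict, so all suprema may be taken over a countable $C^2$-dense subset of $\mathcal F$. They are therefore measurable.

Fix $y\in[0,1)^d$ and one of the $2^d$ residue classes of $\mathbb Z^d$ modulo $2$. Consider the points $x_k=h(k+y)\in\Omega$ with $k$ in this class. There are at most $N$ of them. Condition on all coefficients in (2.1) except $\gamma_{j,k}$ for these $k$. By the choice of $\chi$,

$$b(x_k)=b_k'-\varepsilon h^r\gamma_{j,k},$$

where the vectors $b'_k$ are now fixed.

Take a cover for these points as in Definition 3.1. It does not depend on the drift. For a center $(s_k,v_k)_k$ of the cover, with $s_k\in\mathbb R$ and $v_k\in\mathbb R^d$, count the indices for which

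$$|\beta^{-1}s_k+b(x_k)\cdot v_k|<\theta|v_k|.\tag{A.2}$$

These events are independent. Each is empty or confines $\gamma_{j,k}$ to a slab of width $2\eta/\varepsilon$, so it has probability at most $C\eta$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the largest count over all centers has expectation at most

$$C\eta N+\sqrt{ND\log(NM)}\le C\eta N .$$

Suppose that $x_k\in E(u)$, and take a center within $1/M$ of the array of $u$. Clipping is inactive at $x_k$, so

$$|\beta^{-1}s_k+b(x_k)\cdot v_k|\le|\mathcal Lu(x_k)|+C/M<\theta|\nabla u(x_k)|-1+C/M\le\theta|v_k|.$$

Thus (A.2) holds, and $\mathbb E\sup_u\#\{k:x_k\in E(u)\}\le C\eta N$. Finally,

$$|E(u)|=\frac1N\int_{[0,1)^d}\#\{k\in\mathbb Z^d:h(k+y)\in E(u)\}\,dy .$$

Sum over the residue classes and integrate in $y$. ∎

**Proof of Theorem 3.2.** By Markov's inequality, $\sup_u|E(u)|\le\beta^{-4d-5}$ with probability at least $1-\beta^{-4}$. Work on this event.

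The claim is trivial if $\|\mathcal Lu\|>\|u\|$, so assume $\|\mathcal Lu\|\le\|u\|\le e^{\beta^2}$. Then (A.1) gives $\|\rho Ju\|\le C\beta^2e^{\beta^2}$. Apply Chebyshev's inequality on $\{\rho\ge e^{-\beta}\}$ to get

$$|\{|Ju|_\infty\ge M\}|\le Ce^{-\beta}.$$

Outside the union of this set and $E(u)$ we have $|\nabla u|\le\theta^{-1}(1+|\mathcal Lu|)$. Lemma A.1, applied to that union, completes the proof. ∎

### A.3 Capacity of networks

**Lemma A.3.** *For $P\le e^{\beta^2}$, the class $\mathcal N(P)$ has capacity at most $\beta^4P$. Without restrictions on depth and weights, the capacity is at most $CP^4$.*

*Proof.* At most $P$ units influence the output, so there are at most $(P+d+2)^{CP}$ connection patterns. Fix one, with depth $L$ and parameters bounded by $B\ge1$. By induction over the layers, the derivatives of order at most three in inputs and parameters are bounded by $(2PB)^{CL}$. A parameter grid of mesh $(2PB)^{-CL}/M$ therefore approximates $Ju$ uniformly within $1/M$. The capacity is at most $CPL\log(2PB)$, which gives the first claim.

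For the second, each coordinate of $Ju$ is computed with $O(P)$ arithmetic operations and exponentials. For a fixed pattern its pseudo-dimension is therefore $O(P^4)$ (Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Theorem 8.14). Tepakbong et al. (2026, Appendix D) use the same observation for upper bounds. Clipping does not increase pseudo-dimension. A $[-M,M]$-valued class of pseudo-dimension $p$ has a $1/M$-cover on $N$ points of size at most $(CNM^2)^p$ (Anthony and Bartlett, 1999, Theorem 12.2). Multiply over coordinates and sum over patterns. ∎

## Appendix B. Stability with Labels

### B.1 Elliptic and semigroup estimates

Apply the Schauder estimate for the Laplacian to $\Delta w=\beta(\mathcal Lw-b\cdot\nabla w)$, and interpolate $C^{r+1}$ between $C^{r+2}$ and $L^2$. For $w$ vanishing on $\partial\Omega$ this gives

$$\|w\|_{C^{r+2}}\le\beta^C(\|\mathcal Lw\|_{C^r}+\|w\|).\tag{B.1}$$

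Let $m=A^{-1}1$ be the mean exit time. With $p=1+\|b\|_\infty$ we have $\mathcal Le^{p\beta x_1}\ge1$, so $m\le e^{p\beta}$. An eigenfunction satisfies $|v|\le|\lambda|\,\|v\|_\infty m$. Hence

$$|\lambda_1|^{-1}\le\|m\|_\infty\le e^{C\beta}.\tag{B.2}$$

Let $t_0=c_0/\beta$, with a small constant $c_0$ fixed below, and put $S=e^{-t_0A}$. Girsanov's theorem and Cauchy–Schwarz give

$$|e^{-tA}\varphi(x)|\le e^{C\beta t}\Big(\mathbb E\,|\varphi|^2\big(x+\sqrt{2/\beta}\,W_t\big)\Big)^{1/2}\le Ce^{C\beta t}(\beta/t)^{d/4}\|\varphi\| .$$

So $e^{-t_0A/2}$ has $L^2\to L^\infty$ norm and Hilbert–Schmidt norm at most $C\beta^{d/2}$. The semigroup contracts $L^\infty$, and the energy estimate gives $\|e^{-tA}\|\le e^{Ct}$. Writing $\|\cdot\|_1$ for the trace norm, we conclude that

$$K:=\sup_{t\ge0}\|e^{-tA}\|\le C\beta^{d/2},\qquad\|S\|_1\le C\beta^d.\tag{B.3}$$

In particular $\operatorname{Re}\lambda_j\ge0$. Weyl's inequality $\sum_j|e^{-t_0\lambda_j}|\le\|S\|_1$ gives $n_\star\le C\beta^d$.

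A normalized eigenfunction satisfies $\lambda=\beta^{-1}\|\nabla v\|^2-\langle b\cdot\nabla v,v\rangle$. The last term has bounded real part, by integration by parts. Thus $|\operatorname{Im}\lambda|^2\le C\beta(1+\operatorname{Re}\lambda)$. Fix $c_0$ so that $t_0\operatorname{Re}\lambda\le1$ implies $t_0|\operatorname{Im}\lambda|\le\pi$. Then

$$|1-e^{-t_0\lambda_j}|\ge c\min\{1,t_0|\lambda_j|\}\quad\text{for all }j.\tag{B.4}$$

### B.2 From eigenvalues to norms

**Lemma B.1.** *Let $Z$ be a trace-class operator on a Hilbert space. Suppose that $\|Z\|_1\le N$, $\sup_{k\ge0}\|Z^k\|\le K$, and $\operatorname{dist}(1,\operatorname{spec}Z)\ge g$, where $N\ge1$ and $0<g\le1$. Then $\|(1-Z)^{-1}\|\le2e^{16}KN/g$.*

*Proof.* Let $\mu_j$ be the eigenvalues, so $|\mu_j|\le1$. We use three standard facts (Gohberg and Krein, 1969, Chapters II, IV and V):

- $\sum_j|\mu_j|\le N$;
- $\det(1-zZ)=\prod_j(1-z\mu_j)$;
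- $\det(1-zZ)(1-zZ)^{-1}$ is entire, with norm at most $e^{N|z|}$.

Let $I=\{j:|\mu_j|>1/4\}$, so $|I|\le4N$. Put $\varrho=1-g/(2N)$ and $k=\lceil9N\rceil$. The function

$$F(z)=\Big(\frac\varrho z\Big)^k\prod_{j\in I}\frac{1-z\mu_j}{z/\varrho-\varrho\bar\mu_j}\,(1-zZ)^{-1}$$

is holomorphic near the annulus $\varrho\le|z|\le2$.

On $|z|=\varrho$, every scalar factor has modulus one, so $\|F\|\le K/(1-\varrho)$. On $|z|=2$, the denominators have modulus at least one, and $|1-z\mu_j|\ge e^{-4|\mu_j|}$ for $j\notin I$. There $\|F\|\le2^{-k}e^{6N}\le1$. The maximum principle gives $\|F(1)\|\le2KN/g$.

It remains to remove the scalar factors at $z=1$. We have $\varrho^{-k}\le e^{10}$ and

$$|1/\varrho-\varrho\bar\mu_j|\le|1-\mu_j|+3(1-\varrho)\le|1-\mu_j|\Big(1+\frac3{2N}\Big).$$

The product over $I$ therefore costs at most $e^6$. ∎

Let $Y_n$ be an $n$-dimensional complex $A$-invariant subspace on which $A$ has eigenvalues $\lambda_1,\dots,\lambda_n$. It exists by triangularization. Its elements lie in $C^{r+2}(\overline\Omega)$ by elliptic regularity.

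**Lemma B.2.** *For $1\le n\le n_\star$ and $v\in Y_n$,*

$$\|Av\|\le\beta^C|\lambda_n|\,\|v\|,\qquad\|v\|_{C^{r+2}}\le\beta^C\|v\| .$$

*Proof.* Let $A_n=A|_{Y_n}$. For $s\ge0$ we have $(1+sA_n)^{-1}=\int_0^\infty e^{-t}e^{-tsA_n}dt$, which has norm at most $K$. The matrix polynomial $p(s)=\det(1+sA_n)(1+sA_n)^{-1}$ has degree less than $n$, and its norm is at most $eK$ on $[0,1/(n|\lambda_n|)]$. Markov's polynomial inequality gives $\|p'(0)\|\le2eKn^3|\lambda_n|$. Since $p'(0)=(\operatorname{tr}A_n)I-A_n$, the first bound follows.

Let $\Theta=\sup_{v\in Y_n\setminus\{0\}}\|v\|_{C^{r+2}}/\|v\|$, which is finite. Since $Av\in Y_n$, interpolation gives $\|Av\|_{C^r}\le C\Theta^\vartheta\|Av\|$ for some $\vartheta=\vartheta(d,r)<1$. By (B.1), $\Theta\le\beta^C(\Theta^\vartheta+1)$, so $\Theta\le\beta^C$. ∎

**Lemma B.3.** *For $0\le n\le n_\star$ and $w\in C^2(\overline\Omega)$,*

$$\operatorname{dist}_{L^2}(w,Y_n)\le\beta^CT_n(\|\mathcal Lw\|+\|w\|_\partial).$$

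*Proof.* Let $Q$ be the orthogonal projection onto $Y_n^\perp$, and let $Z=QS|_{Y_n^\perp}$. Invariance of $Y_n$ gives $QS=ZQ$. Hence $Z$ inherits the power and trace bounds in (B.3), and its nonzero eigenvalues are $e^{-t_0\lambda_j}$ for $j>n$. Lemma B.1 and (B.4) give, for $w_0$ in the domain of $A$,

$$\|Qw_0\|\le\beta^CT_n\|(1-S)w_0\|\le\beta^CT_n\|Aw_0\|.\tag{B.5}$$

To remove the boundary values, put $p=1+\|\operatorname{div}b\|_\infty$, so that $A+p$ is coercive. Set $w_0=(A+p)^{-1}(p-\mathcal L)w$ and $w_1=w-w_0$. Then $(p-\mathcal L)w_1=0$, and $w_1=w$ on $\partial\Omega$.

The function $z=(A^*+p)^{-1}w_1$ satisfies $\|z\|_{W^{2,2}}\le\beta^C\|w_1\|$, by coercivity and elliptic regularity. Green's identity gives $\|w_1\|^2=-\beta^{-1}\int_{\partial\Omega}w\,\partial_\nu z$. Hence $\|w_1\|\le\beta^C\|w\|_\partial$. Since $Aw_0=-\mathcal Lw+pw_1$, the claim follows from (B.5). ∎

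### B.3 Proof of Proposition 4.1

The bounds on $n_\star$ and $T_0$ were proved in Section B.1.

*(i)* For $n=0$ this is Lemma B.3. Otherwise, fix a basis $v_j$ of $Y_n$ and choose $x_1,\dots,x_n\in\overline\Omega$ maximizing $|\det(v_j(x_i))|$. By Cramer's rule the Lagrange basis at these points is bounded by one. Therefore $\|v\|_\infty\le n\max_i|v(x_i)|$ on $Y_n$.

The Lagrange functions vanish on $\partial\Omega$ and are $\beta^C$-Lipschitz by Lemma B.2. Thus $\rho(x_i)\ge\beta^{-C}$. Let $\ell_i$ be the average over the ball of radius $s=\beta^{-C_1}$ about $x_i$. For $C_1$ large, Lemma B.2 gives $\|v\|_\infty\le2n\max_i|\ell_i(v)|$ on $Y_n$.

Write $w=v+e$, where $v$ is the orthogonal projection of $w$ onto $Y_n$. Then

$$\|w\|\le\|e\|+2n\max_i|\ell_i(w)|+Cns^{-d/2}\|e\|.$$

Lemma B.3 now proves the claim for ball averages, with $2n$ in place of $4n$.

If $d\le3$, the interior $W^{2,2}$ estimate and Morrey's embedding give

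$$|\ell_i(w)-w(x_i)|\le s^{1/4}\beta^C(\|w\|+\|\mathcal Lw\|),$$

with $C$ independent of $C_1$. Increase $C_1$ until $2ns^{1/4}\beta^C\le1/2$, and absorb $\|w\|$. This proves the claim for point values.

*(ii)* Extend the functionals complex-linearly. Since $\dim Y_{n+1}>n$, some $v\in Y_{n+1}$ with $\|v\|=1$ is annihilated by all of them. By Lemma B.2, $\|Av\|_{C^r}\le\beta^C|\lambda_{n+1}|$. The real or the imaginary part of $v$ has norm at least $1/2$. Dividing that part by $\beta^C|\lambda_{n+1}|$ gives the required $u^\star$.

For $f\equiv1$, (B.1) and (B.2) give $T_0\le\beta^C(1+\|m\|)$. For a fixed $\varphi\in C_c^\infty(\Omega)$ of integral one, $1=\int mA^*\varphi\le C\|m\|$. Hence $\|m\|\ge\beta^{-C}T_0$. ∎

## Appendix C. Error Analysis

### C.1 Approximation error bound

The following rate is known (De Ryck et al., 2021). We need control of both the number and the magnitude of the nonzero weights, so we give a short construction. It uses ideas of Mhaskar (1996) and Maz'ya and Schmidt (2007).

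**Lemma C.1.** *Let $\|u\|_{C^{r+2}(\overline\Omega)}\le1$ and $N\ge2$. There is a tanh network with two hidden layers, size at most $C(N\log N)^d$ and parameters at most $N^C$, within $CN^{-r}$ of $u$ in $C^2(\overline\Omega)$.*

*Proof.* Extend $u$ to a function with fixed compact support and comparable norm. A smooth Fourier cutoff to $[-N,N]^d$ gives $u_N$ with $\|u-u_N\|_{C^2}\le CN^{-r}$ and $\|\widehat u_N\|_{L^1}\le CN^d$.

Let $\phi(y)=\prod_l(1-\tanh^2y_l)$. Its Fourier transform $\widehat\phi(\omega)=\prod_l\pi\omega_l/\sinh(\pi\omega_l/2)$ is positive and decays exponentially. For $|\omega|_\infty\le1$ and $\Lambda\ge1$, Poisson summation gives

$$\Lambda^{-d}\sum_{k\in\mathbb Z^d}e^{i\omega\cdot k/\Lambda}\phi(y-k/\Lambda)=\widehat\phi(\omega)e^{i\omega\cdot y}+O_{C^2}(e^{-\Lambda}).$$

Take $y=Nx$ and $\Lambda=C\log N$, and insert this in the Fourier integral of $u_N$. After taking real parts, $u_N$ is within $CN^{-r}$ in $C^2$ of a sum $\sum_kc_k\phi(Nx-k/\Lambda)$ with $|c_k|\le CN^d$. On $\Omega$, the terms with $|k|_\infty>2N\Lambda$ contribute at most $N^Ce^{-N}$. We drop them.

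Each remaining term is a fixed polynomial in $d$ first-layer outputs $t\in[-1,1]^d$. Choose $t_*\in\mathbb R$ at which $\tanh$ and its first $2d$ derivatives are nonzero. Each monomial $t^\alpha$ is a constant multiple of $\partial_w^\alpha\tanh(w\cdot t+t_*)|_{w=0}$. Replace this derivative by a finite difference of step $\zeta$. This uses $O(1)$ units and weights at most $\zeta^{-C}$, and has $C^2$ error $O(\zeta)$. Taking $\zeta$ to be a sufficiently large negative power of $N$ completes the proof. ∎

### C.2 Proof of Theorem 5.1

By (B.1), $\|u^\star\|_{C^{r+2}}\le\beta^C(1+\|u^\star\|)$, and this is at most $e^{C\beta}$ by (B.2). We use Lemma C.1 only with $N\le e^{C\beta}$. Its logarithms are then absorbed in $\beta^C$, and all rescaled parameters are below $e^{\beta^2}$.

*(a)* Apply Lemma C.1 with $N^r=\beta^C/\delta$.

*(b)* Apply Theorem 3.2 and Lemma A.3 to $\mathcal N(2^k)$ for all $2^k\le e^{\beta^{3/2}}$. The total failure probability is at most $\beta^{-2}$. Take $f$ from Proposition 4.1(ii). The exact labels vanish, so $\mathcal R(0)=\|f\|^2\le1$. For every $u$,

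$$\|\mathcal Lu\|+\|u\|_\partial\le1+2\sqrt{\mathcal R(u)} .$$

If $2P\le e^{\beta^{3/2}}$ and $\|u\|\le e^{\beta^2}$, Theorem 3.2 gives $\|u\|\le\beta^CP^{r/d}(1+\sqrt{\mathcal R(u)})$. Divide by $\|u^\star\|\ge\beta^{-C}T_n$ to obtain (5.1).

In the remaining cases the right side of (5.1) exceeds one. For larger $P$ this follows from $T_n\le e^{C\beta}$. For $\|u\|>e^{\beta^2}$, Proposition 4.1(i) with no labels gives $1+\sqrt{\mathcal R(u)}\ge e^{\beta^2-C\beta}\ge T_n$.

*(c)* Use the labels of Proposition 4.1(i), and let $\Gamma=\beta^CT_n$ be the constant there. Set $\alpha_\partial=1$ and $\alpha_{\rm FK}=\Gamma^{-2}$, and take $\sigma=0$ if $n=0$. Minimizers exist because $\mathcal N(P)$ is compact in $C^2$.

If some $v\in\mathcal N(P)$ has $\|v-u^\star\|_{C^2}\le\zeta$, then

$$\sqrt{\mathcal R(\hat u)}\le\sqrt{\mathcal R(v)}\le C\zeta+\sigma/\Gamma .$$

For $w=\hat u-u^\star$ we have

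$$\|\mathcal Lw\|+\|w\|_\partial\le2\sqrt{\mathcal R(\hat u)},\qquad|\ell_i(w)|\le\sigma+\Gamma\sqrt{n\mathcal R(\hat u)} .$$

Proposition 4.1(i) therefore gives $\|w\|\le C(1+n)^{3/2}(\Gamma\zeta+\sigma)$. Lemma C.1 with $N^r=\beta^CT_n/\delta$ makes the first term at most $\delta(1+\|u^\star\|)$. ∎

### C.3 Proofs of the corollaries

**Corollary 5.2.** We use the classical estimate $\lambda_1=e^{-\beta H+o(\beta)}$ (cf. Holley et al., 1989), and recall its proof at our regularity. Here $\lambda_1$ is the minimum of

$$\beta^{-1}\int|\nabla\varphi|^2e^{-\beta V}\Big/\int\varphi^2e^{-\beta V}$$

over nonzero $\varphi$ vanishing on $\partial\Omega$. Fix a small $\zeta>0$.

For the upper bound, choose $x_0$ whose barrier exceeds $H-\zeta$, and put $v_0=V(x_0)+H-\zeta$. The component $O$ of $\{V<v_0\}\cap\overline\Omega$ containing $x_0$ does not meet $\partial\Omega$. The test function $\min\{\zeta,v_0-V\}\mathbf 1_O$ gives $\lambda_1\le C_\zeta e^{-\beta(H-3\zeta)}$.

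For the lower bound, extend $\varphi$ by zero. Each point of $\overline\Omega$ lies in a ball $B$ that begins a finite chain of overlapping balls, with the last centered on $\partial\Omega$, along which $V\le\inf_BV+H+\zeta$. The Poincaré inequality along the chain bounds $\int_B\varphi^2$ by $C_\zeta\int_{\rm chain}|\nabla\varphi|^2$. Insert the weights and sum over a finite cover to get $\lambda_1\ge c_\zeta\beta^{-1}e^{-\beta(H+\zeta)}$.

Thus $T_0=e^{\beta H+o(\beta)}$. By Borel–Cantelli, (5.1) holds almost surely for all large integers $\beta$. If $\kappa<dH/r$, then $\mathcal R(\hat u)\le\mathcal R(0)\le1$ gives $\|\hat u\|/\|u^\star\|\to0$. The loss bound follows from (5.1) with $\|u\|\ge\|u^\star\|/2$. If $\kappa>dH/r$, apply part (c) with $\delta=1/\beta$. ∎

**Corollary 5.3.** Both $u$ and $\mathcal Lu$ have Lipschitz constant at most $CB\|u^\star\|$. Hence $|\mathcal Lu+1|$ in $\Omega$ and $|u|$ on $\partial\Omega$ are at most $\Lambda+CBs\|u^\star\|$. Also $\|u^\star\|\le\beta^CT_0$ by Proposition 4.1(i). Insert these bounds in (5.1) with $\alpha_\partial=1$. ∎

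## Appendix D. The Double Well on a Hexagon

We prove Theorem 6.1. A function with a negligible residual that is large in a well must be singular at the nearest corner, and this contradicts the derivative bound. Constants in this appendix do not depend on $a$, which is chosen small at the end.

*Step 1: confinement.* Let $B_\pm$ and $B'_\pm$ be the closed discs of radii $0.1$ and $0.2$ about $m_\pm=(\pm1,0)$. On $B'_\pm$ we have $\nabla^2V\succeq0.9I$. There, $\Phi=\exp(\beta|x-m_\pm|^2/8)$ satisfies

$$\mathcal L\Phi\le\Phi\big(\tfrac12-\beta|x-m_\pm|^2/8\big)\le\tfrac12 .$$

By Dynkin's formula,

$$\mathbb P_x(X\text{ leaves }B'_\pm\text{ by time }t)\le(1+t)e^{-\beta/300}\qquad(x\in B_\pm).\tag{D.1}$$

In particular $\|u^\star\|\ge ce^{\beta/300}$.

*Step 2: normalization.* Suppose that the conclusion fails, and put $w=u/\|u\|_\infty$. Then

$$\|w\|_{C^3}\le e^{2a\beta},\qquad\|\mathcal Lw\|+\|w\|_\partial\le Ce^{(2a-1/300)\beta}.$$

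The inequality $\|F\|_\infty^2\le C\|F\|_{L^2}\|F\|_{C^1}$ holds on $\Omega$ and on each edge. For $a\le1/4000$ it gives

$$\|\mathcal Lw\|_\infty+\|w\|_{L^\infty(\partial\Omega)}\le\zeta:=e^{-\beta/1000}.$$

*Step 3: $w$ is large throughout one well.* Start two copies of the diffusion at $x,y\in B_+$, driven by the same noise. While both stay in $B'_+$, their distance contracts at rate at least $1/2$. Stop at time $\beta$ or when either leaves $B'_+$. Dynkin's formula and (D.1) give

$$|w(x)-w(y)|\le Ce^{2a\beta-\beta/2}+2\beta\zeta+C\beta e^{-\beta/300}=o(1).$$

The same holds on $B_-$.

Next, $U=\frac12(x_1^2-1)^2+\frac12x_2^2$ satisfies

$$\mathcal LU=\beta^{-1}(6x_1^2-1)-2x_1^2(x_1^2-1)^2-x_2^2\le-\frac1{2\beta}\quad\text{on }\Omega\setminus(B_+\cup B_-).$$

Indeed, the first term suffices when $|x_1|\le1/4$, and elsewhere the other two sum to at most $-c$. So the mean time to reach $\partial\Omega\cup B_+\cup B_-$ is at most $C\beta$. Consequently,

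$$1=\|w\|_\infty\le\max_{B_+\cup B_-}|w|+C\beta\zeta .$$

After a reflection and a change of sign, we may assume that $w\ge3/4$ on $B_+$.

*Step 4: positivity near the corner.* Use the complex coordinate $z=(2-x_1)+ix_2$, and let

$$\Sigma=\{|z|\le1/4,\ |\arg z|\le3\pi/10\}.$$

The corner has half-angle $\pi/3$, so $\Sigma\subset\overline\Omega$ and the arc of $\Sigma$ lies in $\Omega$.

Along the gradient flow from $\Sigma$, $x_1$ decreases to $1$ and $|x_2|$ decreases to $0$. At some fixed time $t_1$, all these trajectories are within $0.05$ of $m_+$. Those starting on the arc stay in a compact subset of $\Omega$, because the hexagon is convex and symmetric in both axes.

By Gronwall's inequality and Gaussian tails, the unstopped diffusion stays within any fixed distance of the flow until time $t_1$, except with probability $e^{-c\beta}$. Dynkin's formula at time $t_1\wedge\tau$ gives

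$$w\ge-\zeta'\ \text{ on }\Sigma,\qquad w\ge\tfrac12\ \text{ on its arc},\qquad\zeta'=C(\zeta+e^{-c\beta}).$$

*Step 5: the singularity.* The harmonic function $g=\operatorname{Re}z^{5/3}$ vanishes on the straight sides of $\Sigma$ and is at most $1/2$ on its arc. In the coordinate $z$, the drift is $v=x_1(x_1^2-1)-ix_2$, and $|\arg v|\le0.1$ on $\Sigma$. Since $|\arg z^{2/3}|\le\pi/5$,

$$\mathcal Lg=\tfrac53\operatorname{Re}(z^{2/3}v)\ge0 .$$

Also $\mathcal Lx_1\le-1$ on $\Sigma$, so $\mathcal L(w-g+\zeta x_1)\le0$. The minimum principle gives $w\ge g-\zeta'-2\zeta$ on $\Sigma$.

On the other hand, $(2-s,0)$ is the midpoint of the two boundary points $(2-s,\pm\sqrt3s)$. Taylor's formula gives $w(2-s,0)\le\zeta+2s^2e^{2a\beta}$. Hence, for some $c_1>0$ independent of $a$,

$$s^{5/3}\le e^{-c_1\beta}+2s^2e^{2a\beta}\qquad(0<s\le1/4).$$

Choose $a\le\min\{1/4000,c_1/12\}$ and $s=e^{-7a\beta}$. We obtain $e^{-35a\beta/3}\le3e^{-12a\beta}$, which is false for large $\beta$. ∎
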